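# Bounding the Data Saved by Concentric Physical Constraints in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—A physical constraint on a data-driven grid model can be valued by the number of training snapshots it replaces. This paper bounds what several constraints can replace together. We consider linear regression with a fixed design, Gaussian noise and squared error, under closed convex constraints that are symmetric about a common center. The main result is a correlation inequality. For a standard Gaussian vector $g$ and every $\beta>-1$, the quantity $-\frac2\beta\log \mathrm E\exp(-\frac\beta2\operatorname{dist}^2(g,K))$ is subadditive under intersection of origin-symmetric closed convex sets. Royen's Gaussian correlation inequality and a recent inequality for mean squared distances to symmetric sets are limiting cases. In an exponential-moment generalization bound with a fixed exponent, it follows that any number of constraints save at most $(3+2\sqrt2)/4\approx1.457$ times the sum of their separate savings. No smaller factor holds uniformly in the dimension, the exponent and the number of constraints. For the minimax sample size we prove the same statement with a larger universal factor, and show that this factor cannot be one.

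## I. Introduction

Linearized branch flows and external network equivalents are often fitted to operating data, subject to what is known about the grid. Liu, Xu, Botterud, Zhang and Kang [1] placed such knowledge inside a Rademacher complexity bound and expressed its worth in training snapshots. In their branch flow study, a tolerance on the angle coefficients replaces about 50 snapshots, and a box on all coefficients replaces about 100. These constraints are evaluated one at a time. A natural way to improve the bound is to impose many at once. Since an intersection can be far smaller than each of its members, could savings of 50 and 100 combine into a saving of 1000?

Statistical results on constrained regression leave this open. Minimax rates are known for approximate physical laws [2], [3] and for bounded convex constraints [4]. They determine a risk up to a factor, whereas a saving is a difference. A correct constraint can even increase the least squares risk [5]. Two results suggest that savings should add. Statistical codimensions of cones behave additively when one cone is randomly rotated [6]. For wide parameter sets, the gain in minimax risk is governed by a Dirichlet eigenvalue [7], which is subadditive under intersection after a translation [8].

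The closest work concerns Gaussian correlation. Royen [9] proved that $-\log\Pr[g\in K]$ is subadditive under intersection of symmetric convex sets; see [10], [11] for another proof and extensions. This quantity is infinite for an exact equation. Very recently, [12, Corollary 4] established subadditivity of $\mathrm E\operatorname{dist}^2(g,K)$ for symmetric, and more generally centered, convex sets. High-probability error bounds call for exponential moments of the squared distance, which neither statement covers.

This paper makes four contributions, all for concentric convex constraints in the Gaussian model of Section II.

1. We prove subadditivity for every exponential moment that is finite for all such sets. To our knowledge, only the two limiting cases above were known.
2. We find the sharp limit on the snapshots that constraints can jointly save in the resulting generalization bound.
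3. We bound the joint saving of optimal methods. Savings in ridge-penalized minimax regret are subadditive, and savings in minimax sample size are subadditive up to a universal factor.
4. We construct examples against two stronger statements. The minimax factor cannot be one, and exponential moments cannot be replaced by tail probabilities.

Our bound is a Gaussian, squared-error counterpart of the one in [1]. We make no claim about the numerical values computed there for the absolute loss.

Section II sets up the problem, and Section III states the bounds. Sections IV and V contain the examples, and Section VI concludes. The two longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Data-driven Model

Let $h_\alpha(x)=\alpha^T\varphi(x)$, with known features $\varphi$ and parameter $\alpha\in\mathbb R^d$. Both linear models of [1] have this form. We observe
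$$y_i=h_{\alpha_*}(x_i)+\sigma\xi_i,\qquad i=1,\dots,m,$$
where the $\xi_i$ are independent standard Gaussian variables.

The inputs are fixed. We assume that $\frac1m\sum_i\varphi(x_i)\varphi(x_i)^T$ is nonsingular and equals the second-moment matrix of the test features. This holds, for example, when one list of operating points is measured repeatedly and also used for testing. We choose coordinates in which the matrix is the identity.

The generalization error is then $L(\alpha)=|\alpha-\alpha_*|^2$, and the unconstrained least squares estimate
$$\hat\alpha_0=\alpha_*+\sigma g/\sqrt m\tag{1}$$
is a sufficient statistic. Here and below, $g$ is a standard Gaussian vector. When counting snapshots, we let $m$ in (1) be any positive real number. Given a closed convex set $\mathcal P\ni\alpha_*$, the constrained estimate $\hat\alpha$ is the projection of $\hat\alpha_0$ onto $\mathcal P$.

### B. Physical Knowledge

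**Definition 1** (Concentric knowledge). Nonempty closed convex sets $\mathcal P_1,\dots,\mathcal P_s$ are *concentric* if they are all symmetric about one point. We take that point as the origin.

Tolerances $\|A_j\alpha-b_j\|\le\Delta_j$, in any norms, are concentric whenever the nominal laws $A_j\alpha=b_j$ have a common solution. The angle constraint $|\alpha_3+\alpha_4|\le\Delta$ of [1] is concentric with any box centered at a first-order expansion of the branch flow. The true parameter need not be the center.

Some condition on position is necessary. For large $R$, each of the intervals $[-R,0]$ and $[0,R]$ is nearly useless in the worst case, yet together they determine the parameter.

### C. Generalization Error

**Definition 2** (Exponential codimension). For a closed convex set $K\ni0$ and $\beta>-1$, let
$$V_\beta(K)=-\frac2\beta\log\mathrm E\exp\Big(-\frac\beta2\operatorname{dist}^2(g,K)\Big),\tag{2}$$
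with the limiting value $V_0(K)=\mathrm E\operatorname{dist}^2(g,K)$.

A subspace of codimension $k$ has $V_\beta=k\log(1+\beta)/\beta$. The range $\beta>-1$ is exactly the one in which (2) is finite for every $K$.

The next bound is standard in method. It localizes the hypothesis class by a quadratic offset, as in [13], which takes the place of the iterated mean square error constraint in [1].

**Proposition 3** (Generalization bound). Fix $\beta>0$ and $\delta\in(0,1)$, and put
$$\tau^2=\frac{(1+\beta)\sigma^2}{m},\qquad \bar d=\frac{d\log(1+\beta)+2\log(1/\delta)}{\beta}.$$
Let $\mathcal P$ be closed, convex and origin-symmetric. For each $\alpha_*\in\mathcal P$, with probability at least $1-\delta$,
$$L(\hat\alpha)\le\mathfrak B_m(\mathcal P):=\tau^2\big[\bar d-V_\beta(\mathcal P/\tau)\big].\tag{3}$$

*Proof.* Let $A=\sqrt m(\mathcal P-\alpha_*)/\sigma$ and $\Xi=|g|^2-\operatorname{dist}^2(g,A)$. The projection inequality gives $L(\hat\alpha)\le\sigma^2\Xi/m$. A change of variables gives
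$$\mathrm E\exp\frac{\beta\,\Xi}{2(1+\beta)}=(1+\beta)^{d/2}\exp\Big(-\frac\beta2V_\beta\big((\mathcal P-\alpha_*)/\tau\big)\Big).$$
The right side is even in $\alpha_*$. It is also log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave [14]. It is therefore largest at $\alpha_*=0$. Markov's inequality finishes the proof. ∎

### D. Problem Statement

**Definition 4** (Snapshot saving). Fix $\beta>0$, $\delta\in(0,1)$ and a target error $\epsilon>0$. Define
$$m(\mathcal P)=\inf\{m>0:\mathfrak B_m(\mathcal P)\le\epsilon\},\qquad m_0=m(\mathbb R^d),\qquad S(\mathcal P)=m_0-m(\mathcal P).$$
Define $m^*(\mathcal P)$, $m_0^*$ and $S^*(\mathcal P)$ in the same way from the minimax risk
$$\mathfrak M_m(\mathcal P)=\inf_{\tilde\alpha}\sup_{\alpha_*\in\mathcal P}\mathrm E\,L(\tilde\alpha),$$
where the infimum runs over all estimators. Thus $m_0^*=\sigma^2d/\epsilon$.

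We seek to bound the saving of $\bigcap_j\mathcal P_j$ by the separate savings, with no dependence on $d$, $s$, or the shapes and orientations of the sets.

## III. The Bound on Combined Knowledge

### A. Theoretical Result

**Theorem 5** (Exponential correlation inequality). Let $K_1,\dots,K_s\subseteq\mathbb R^d$ be nonempty, closed, convex and origin-symmetric. For every $\beta>-1$,
$$V_\beta\Big(\bigcap_{j=1}^sK_j\Big)\le\sum_{j=1}^sV_\beta(K_j).\tag{4}$$

By (3), the reduction of the error bound under all constraints is at most the sum of the separate reductions, at every sample size. Equality holds when the constraints act on mutually orthogonal subspaces, and for linearly independent equations.

As $\beta\to\infty$, we have $\frac\beta2V_\beta(K)\to-\log\Pr[g\in K]$, so (4) implies Royen's inequality. The case $\beta=0$ is the symmetric case of [12, Corollary 4]. Our proof uses neither result.

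The proof has two ingredients. First, both sides of (4) come from heat flows on $\mathbb R^{sd}$. On the left the $s$ blocks share one noise, and on the right their noises are independent. After a Legendre transform and subtraction of a quadratic, the flow with noise covariance $C$ becomes
$$\partial_t\Phi=-\tfrac12\operatorname{tr}\Big[C\big((1+\beta t)C+\nabla^2\Phi\big)^{-1}\Big],\tag{5}$$
and its initial value no longer depends on $C$. Second, the solution for independent noises is a subsolution of the equation for shared noise. The maximum principle then gives (4).

The evolution of Legendre transforms under heat flow was studied in [15]. Proving Gaussian inequalities by the maximum principle follows Borell [16]. Appendix A gives the full proof.

**Remark 6** (Negative exponents). For $0<\theta<1$, Markov's inequality and (4) show that, with probability at least $1-\delta$,
$$\operatorname{dist}^2\Big(g,\bigcap_jK_j\Big)\le\sum_jV_{-\theta}(K_j)+\frac2\theta\log\frac1\delta .$$
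When $\alpha_*=0$ and $K_j=\sqrt m\,\mathcal P_j/\sigma$, the left side is $m|\hat\alpha-\hat\alpha_0|^2/\sigma^2$. Negative exponents thus limit how far the constraints can jointly move the fitted model.

### B. Required Amount of Data

The worth of a constraint changes with $m$. Converting (4) into snapshots therefore needs a scaling estimate.

**Lemma 7.** In the setting of Proposition 3, let $w(\tau)=\tau\sqrt{V_\beta(\mathcal P/\tau)/\bar d}$. Then $w(\tau)/\tau$ is nondecreasing and less than one, and $\tau-w(\tau)$ is nondecreasing. In particular, $\mathfrak B_m(\mathcal P)=\bar d(\tau-w)(\tau+w)$ is nonincreasing in $m$.

*Proof.* The set $\mathcal P/\tau$ shrinks as $\tau$ grows, and $V_\beta(\{0\})<\bar d$. This proves the claims about $w/\tau$.

Let $B$ be a Brownian motion. The Boué–Dupuis formula states that
$$-\log\mathrm Ee^{-F(B_1)}=\inf_\mu\mathrm E\Big[\frac12\int_0^1|\mu_t|^2dt+F\Big(B_1+\int_0^1\mu_t\,dt\Big)\Big],$$
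where $\mu$ runs over progressively measurable drifts of finite expected energy. It holds when $F(B_1)$ and $e^{-F(B_1)}$ are integrable [17]. Hence
$$V_\beta(K)=\inf_\mu\mathrm E\Big[\frac1\beta\int_0^1|\mu_t|^2dt+\operatorname{dist}^2\Big(B_1+\int_0^1\mu_t\,dt,\ K\Big)\Big].$$
As in [18], we average drifts. Give weight $\lambda\in(0,1]$ to a drift for $K$ and weight $1-\lambda$ to a drift for $\{0\}$. Since
$$\operatorname{dist}(\lambda x+(1-\lambda)x',\lambda K)\le\lambda\operatorname{dist}(x,K)+(1-\lambda)|x'|,$$
Minkowski's inequality yields
$$\sqrt{V_\beta(\lambda K)}\le\lambda\sqrt{V_\beta(K)}+(1-\lambda)\sqrt{\bar d}.$$
For $\tau'\ge\tau$, take $K=\mathcal P/\tau$ and $\lambda=\tau/\tau'$. This gives $w(\tau')\le w(\tau)+\tau'-\tau$. ∎

**Theorem 8** (Snapshots saved in the generalization bound). Let $\mathcal P_1,\dots,\mathcal P_s$ be concentric, with intersection $\mathcal P$. Use the same $\beta>0$, $\delta$ and $\epsilon$ for all sets, and put $v=\sum_jS(\mathcal P_j)/m_0$. If $v<1$, then
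$$m(\mathcal P)\ge m_0\Big(\frac{2r}{1+r^2}\Big)^2,\qquad r=1-\sqrt v.\tag{6}$$
In all cases,
$$S(\mathcal P)\le\frac{3+2\sqrt2}{4}\sum_{j=1}^sS(\mathcal P_j).\tag{7}$$

*Proof.* Choose units in which $\tau=1$ at $m=m_0$. Then $m/m_0=\tau^{-2}$, and the target is met exactly when $\tau^2-w(\tau)^2\le1$. Write $w_j$ and $w$ for the functions of Lemma 7 belonging to $\mathcal P_j$ and $\mathcal P$.

For $\tau\ge1$ we have $w_j(\tau)\ge\tau w_j(1)$. Thus $\mathcal P_j$ meets the target at $\tau^{-2}=1-w_j(1)^2$, so $w_j(1)^2\le S(\mathcal P_j)/m_0$. Theorem 5 now gives $w(1)\le\sqrt v$.

Suppose $v<1$. By Lemma 7, $w(\tau)\le\tau-r$ for $\tau\ge1$, and so
$$\tau^2-w(\tau)^2\ge2r\tau-r^2.$$
Meeting the target requires $\tau\le(1+r^2)/(2r)$, which is (6). It follows that
$$\frac{S(\mathcal P)}{m_0}\le\Big(\frac{1-r^2}{1+r^2}\Big)^2=v\Big(\frac{1+r}{1+r^2}\Big)^2.$$
The last fraction has maximum $(1+\sqrt2)/2$, attained at $r=\sqrt2-1$. This proves (7) for $v<1$. For $v\ge1$, use $S(\mathcal P)\le m_0$. ∎

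In this model, constraints that save 50 and 100 snapshots save at most 219 together. Section IV shows that (6) and (7) are sharp.

### C. Other Learning Methods

We next show that the limitation persists for optimal methods. Consider first a forecaster who assigns a density $q$ to $y\in\mathbb R^m$. Let $p_\alpha$ be the model density. For $\beta>0$, the minimax regret against the best ridge-penalized model in $\mathcal P$ is
$$\operatorname{Reg}(\mathcal P)=\inf_q\sup_{y}\sup_{\alpha\in\mathcal P}\Big[\log\frac{p_\alpha(y)}{q(y)}-\frac{m|\alpha|^2}{2\beta\sigma^2}\Big].$$
Without the penalty, Mourtada [19] identified this quantity with the logarithm of the Wills functional.

**Corollary 9** (Minimax regret). The saving $\operatorname{Reg}(\mathbb R^d)-\operatorname{Reg}(\mathcal P)$ is subadditive under intersection of concentric sets, when the penalty is centered at their common center.

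*Proof.* By Shtarkov's argument, the optimal $q$ is proportional to $\sup_{\alpha\in\mathcal P}p_\alpha e^{-m|\alpha|^2/(2\beta\sigma^2)}$. The regret is the logarithm of the integral of this function. Integrate out the directions orthogonal to the model and complete the square to obtain
$$\operatorname{Reg}(\mathcal P)=\frac d2\log(1+\beta)-\frac\beta2V_\beta\Big(\frac{\sqrt{m(1+\beta)}}{\beta\sigma}\,\mathcal P\Big).$$
Now apply Theorem 5. ∎

**Theorem 10** (Minimax sample size). For concentric $\mathcal P_1,\dots,\mathcal P_s$ and every target error,
$$S^*\Big(\bigcap_{j=1}^s\mathcal P_j\Big)\le4400\sum_{j=1}^sS^*(\mathcal P_j).\tag{8}$$

The constant is not optimized. The proof, in Appendix B, applies the case $\beta=0$ of (4) to sets of random walk paths. It then turns a path in the intersection into a prior with large Bayes risk.

## IV. Tolerances on Separate Areas

### A. Problem Formulation

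Split the parameter into $s$ blocks $\alpha^{(j)}\in\mathbb R^n$, one for each area of a grid, so that $d=sn$. Each area supplies a root mean square tolerance about its nominal values:
$$\mathcal P_j=\{\alpha:|\alpha^{(j)}|\le r\sqrt n\},\qquad 0<r<1.$$
Fix $\delta$, and take $\beta=d^{-1/2}$ and $\epsilon=\bar d$. Then $\tau=1$ at $m=m_0$.

### B. Results

**Proposition 11** (Sharpness). Let $n\to\infty$ and then $s\to\infty$. In this example,
$$\frac{\sum_jS(\mathcal P_j)}{m_0}\to(1-r)^2,\qquad\frac{m(\bigcap_j\mathcal P_j)}{m_0}\to\Big(\frac{2r}{1+r^2}\Big)^2.$$

*Proof.* Let $K\subset\mathbb R^n$ be the centered ball of radius $\rho\sqrt n$. Jensen's inequality gives
$$V_\beta(K)\le V_0(K)=n(1-\rho)_+^2+o(n).$$
For each $\zeta>0$,
$$\mathrm Ee^{-\beta\operatorname{dist}^2(g,K)/2}\le e^{-\beta n(1-\rho-\zeta)_+^2/2}+\Pr\big[|g|<(1-\zeta)\sqrt n\big].$$
The last probability decays exponentially in $n$, while $\beta\to0$ and $\beta n\to\infty$. Hence $V_\beta(K)/n\to(1-\rho)_+^2$.

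Also $\bar d/d\to1$, and $V_\beta$ is additive over products. Therefore
$$w_j(\tau)^2\to(\tau-r)_+^2/s,\qquad w(\tau)^2\to(\tau-r)_+^2.$$
The error bounds are monotone in $\tau$ and their limits are strictly increasing, so the thresholds converge. For the intersection, the limiting threshold is $(1+r^2)/(2r)$. For one area, it is the solution $\tau_s>1$ of $\tau^2-(\tau-r)^2/s=1$. As $s\to\infty$, we have $\tau_s\to1$ and
$$s(1-\tau_s^{-2})=(1-r/\tau_s)^2\to(1-r)^2.\qquad∎$$

Thus (6) is approached for every $v\in(0,1)$. The choice $r=\sqrt2-1$ shows that no smaller constant makes (7) true for all $d$, $s$ and $\beta$.

## V. Limits of Subadditivity

### A. One Exact Equation

With zero tolerance, the angle constraint of [1] is a single equation. Alone it saves a fraction $1/d$ of the minimax sample size. Added to another constraint, it can save a fixed fraction.

**Proposition 12.** For every odd $d\ge11$, there are a target error, an origin-symmetric polytope $\mathcal P_1$ and a hyperplane $\mathcal P_2$ through the origin such that
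$$S^*(\mathcal P_1)\le\tfrac78m_0^*,\qquad S^*(\mathcal P_2)=m_0^*/d,\qquad S^*(\mathcal P_1\cap\mathcal P_2)=m_0^*.$$
Consequently, the best constant in (8) is at least $8/7$.

*Proof.* Write $d=2n+1$, and take $\sigma=1$ and $\epsilon=3n/4$. Then $m_0^*\le44/15$. Let $A\subset\mathbb R^2$ be an equilateral triangle whose vertices $v_1,v_2,v_3$ are unit vectors. Set
$$\mathcal P_1=\operatorname{conv}\big((A^n\times\{1\})\cup(-A^n\times\{-1\})\big),\qquad\mathcal P_2=\{\alpha:\alpha_d=0\}.$$
The minimax risk on $\mathcal P_2$ is $(d-1)/m$, which gives its saving. The intersection is $\frac12(A^n-A^n)\times\{0\}$. Since $A$ has diameter $\sqrt3$, the zero estimate has error at most $3n/4$ there, and no data are needed.

On $\mathcal P_1$, use the prior that sets $\alpha_d=1$ and chooses a uniform vertex independently in each block. In one block, let $\mathrm E_0$ denote expectation under $X\sim N(0,I/m)$. The likelihood ratios $\Lambda_i=e^{m\langle v_i,X\rangle-m/2}$ satisfy
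$$\tfrac13\textstyle\sum_i\Lambda_i\ge e^{-m/2},\qquad \mathrm E_0\Lambda_i\Lambda_k=e^{m\langle v_i,v_k\rangle}.$$
The posterior mean therefore has second moment
$$\mathrm E_0\frac{|\frac13\sum_iv_i\Lambda_i|^2}{\frac13\sum_i\Lambda_i}\le\frac{e^{3m/2}-1}{3}.$$
This is less than $1/4$ when $m<\frac23\log\frac74$, and then the Bayes risk per block exceeds $3/4$. Hence
$$m^*(\mathcal P_1)\ge\tfrac23\log\tfrac74>0.37>m_0^*/8.\qquad∎$$

### B. Two Tolerance Bands

Theorem 5 compares the squared distance to an intersection with a sum of independent squared distances. Stochastic domination would imply the comparison for all $\beta$ at once. It fails already for two bands in the plane.

**Proposition 13.** There are origin-symmetric strips $K_1,K_2\subset\mathbb R^2$ such that, for independent standard Gaussian vectors $g$ and $g'$,
$$\Pr\big[\operatorname{dist}^2(g,K_1\cap K_2)>1\big]>\Pr\big[\operatorname{dist}^2(g,K_1)+\operatorname{dist}^2(g',K_2)>1\big].$$

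*Proof.* Take strips of half-width $a$ with unit normals $(\sqrt3/2,\pm1/2)$. Let $E_j=\{x:\operatorname{dist}(x,K_j)>1\}$, and let $q$ be the common Gaussian measure of these two sets. If the independent sum exceeds one, then either one term exceeds one or both are positive. The right side is thus at most $2q+e^{-a^2}$.

The rhombus $K_1\cap K_2$ has a vertex at $(b,0)$, where $b=2a/\sqrt3$. Consider the disc of radius $0.04$ about $(b+1.05,0)$. Its points project onto that vertex, are at distance greater than one from it, and lie in neither $E_j$. Its Gaussian measure is at least $c\,e^{-(b+1.1)^2/2}$, for an absolute constant $c>0$.

Every point of $E_1\cap E_2$ has norm at least $2(a+1)/\sqrt3>b+1.15$. The left side is therefore at least
$$2q+c\,e^{-(b+1.1)^2/2}-e^{-(b+1.15)^2/2}.$$
Since $b^2/2=2a^2/3$, this exceeds $2q+e^{-a^2}$ for large $a$. ∎

## VI. Conclusion

In fixed-design Gaussian linear regression, the separate values of concentric convex constraints control their joint value. For the generalization bound (3), the sharp uniform factor in snapshots is $(3+2\sqrt2)/4$. It follows from a correlation inequality that holds for exponential moments of the squared distance and fails for its tail probabilities. For the minimax sample size, we have located the best factor only between $8/7$ and $4400$. Its exact value remains open, as do extensions to random designs and to the absolute loss.

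## Appendix A: Proof of Theorem 5

By continuity we may assume $\beta\ne0$. We may also assume that the sets are compact. Indeed, intersecting a closed convex set $K\ni0$ with the centered ball of radius $R\ge|g|$ does not change its distance from $g$. All the distances are at most $|g|$, so dominated convergence applies as $R\to\infty$.

### A. The two flows

Let $\ell_K(p)=\max_{x\in K}\langle p,x\rangle$. We use the dual formula
$$\tfrac12\operatorname{dist}^2(x,K)=\max_p\big[\langle p,x\rangle-\tfrac12|p|^2-\ell_K(p)\big].\tag{9}$$
Put $n=sd$ and write $p=(p_1,\dots,p_s)\in\mathbb R^n$. For $0<a\le1$, define
$$\phi(p)=\sum_j\mathrm E\,\ell_{K_j}(p_j+ag)+\frac a2|p|^2.$$
This function is smooth and even. Each $\ell_{K_j}$ is convex and Lipschitz, so $aI\preceq\nabla^2\phi\preceq bI$ for some finite $b$.

Let $G$ be standard Gaussian in $\mathbb R^n$. For an $n\times n$ matrix $C\succeq0$ and $0\le t\le1$, set
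$$u_C(0,x)=\max_p\big[\langle p,x\rangle-\tfrac12p^TCp-\phi(p)\big],$$
$$u_C(t,x)=-\frac1\beta\log\mathrm E\exp\big(-\beta\,u_C(0,x+\sqrt t\,C^{1/2}G)\big).$$
These functions are even in $x$. With $\kappa_t=1+\beta t>0$, we claim that
$$(\kappa_tC+bI)^{-1}\preceq\nabla^2u_C(t,x)\preceq(\kappa_tC+aI)^{-1}.\tag{10}$$

At $t=0$, this follows from Legendre duality. For $t>0$, let
$$q_c(t,x)=\tfrac12x^T(\kappa_tC+cI)^{-1}x,\qquad \omega=u_C(0,\cdot)-q_c(0,\cdot).$$
The function $\omega$ is convex for $c=b$ and concave for $c=a$. Since $\beta>-1$, the matrix $I+\beta tC^{1/2}(C+cI)^{-1}C^{1/2}$ is positive definite. Completing the square gives
$$u_C(t,x)=q_c(t,x)+\text{const}-\frac1\beta\log\mathrm E\,e^{-\beta\omega(Mx+G')},$$
where the matrix $M$ and the law of the centered Gaussian vector $G'$ do not depend on $x$.

The map $y\mapsto\log\mathrm Ee^{F(y+G')}$ is convex for convex $F$, by Hölder's inequality. It is concave for concave $F$, by Prékopa's theorem. For either sign of $\beta$, the last term above is therefore convex when $c=b$ and concave when $c=a$. This proves (10).

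The same positive definiteness shows that these expectations are finite. It also permits differentiation under the expectation, because $u_C(0,\cdot)$ has a bounded Hessian. Thus $e^{-\beta u_C}$ solves the heat equation with covariance $C$, and
$$\partial_tu_C=\tfrac12\operatorname{tr}(C\nabla^2u_C)-\tfrac\beta2\nabla u_C^TC\,\nabla u_C.\tag{11}$$

Now define
$$\Phi_C(t,p)=\max_x\big[\langle p,x\rangle-u_C(t,x)\big]-\tfrac12\kappa_t\,p^TCp.$$
At the unique maximizer,
$$\nabla u_C=p,\qquad(\nabla^2u_C)^{-1}=\kappa_tC+\nabla^2\Phi_C,\qquad\partial_t\Phi_C=-\partial_tu_C-\tfrac\beta2p^TCp.$$
The quadratic term of (11) cancels. Writing $\mathcal T_t(C,D)=\operatorname{tr}[C(\kappa_tC+D)^{-1}]$, we obtain
$$\partial_t\Phi_C=-\tfrac12\mathcal T_t(C,\nabla^2\Phi_C),\qquad\Phi_C(0,\cdot)=\phi,\qquad aI\preceq\nabla^2\Phi_C\preceq bI.\tag{12}$$

### B. Comparison of the flows

From now on, let $C$ be the matrix all of whose $d\times d$ blocks equal $I_d$. We need two properties of $\mathcal T_t$.

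First, if $D\succ0$ is block diagonal, then
$$\mathcal T_t(C,D)\le\mathcal T_t(I,D).\tag{13}$$
To see this, write $\kappa_t\mathcal T_t(C,D)=n-\operatorname{tr}[D(\kappa_tC+D)^{-1}]$. By the Schur complement formula, the $j$th diagonal block of $(\kappa_tC+D)^{-1}$ dominates $(\kappa_tI_d+D_j)^{-1}$. Taking the trace against $D_j$ and summing gives (13).

Second, $\mathcal T_t(C,D)$ is nonincreasing in $D$. Moreover, for $D\succeq aI$ and $z\ge0$, the resolvent identity and $\operatorname{tr}C=n$ give
$$\mathcal T_t(C,D)-\mathcal T_t(C,D+zI)\le nz/a^2.\tag{14}$$

We now prove that $\Phi_I\le\Phi_C$. Let $\chi(p)=(1+|p|^2)^2$, which satisfies $\nabla^2\chi\preceq12\chi I$. Fix $\lambda>6n/a^2$ and $\zeta>0$, and consider
$$\Gamma=\Phi_I-\Phi_C-\zeta e^{\lambda t}\chi.$$
This function is negative at $t=0$. By (12) and evenness, $\Phi_I-\Phi_C$ grows at most quadratically in $p$, uniformly in $t$. If $\Gamma$ were positive somewhere, it would therefore attain its maximum at a point with $t>0$.

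At that point put $z=\zeta e^{\lambda t}\chi$, $D_I=\nabla^2\Phi_I$ and $D_C=\nabla^2\Phi_C$. Maximality gives
$$\partial_t(\Phi_I-\Phi_C)\ge\lambda z,\qquad D_I\preceq D_C+12zI.$$
Both $\phi$ and the flow with covariance $I$ separate over the blocks, so $D_I$ is block diagonal. By (12)–(14),
$$\begin{aligned}2\lambda z&\le\mathcal T_t(C,D_C)-\mathcal T_t(I,D_I)\\&\le\mathcal T_t(C,D_C)-\mathcal T_t(C,D_I)\\&\le\mathcal T_t(C,D_C)-\mathcal T_t(C,D_C+12zI)\le12nz/a^2.\end{aligned}$$
This contradicts the choice of $\lambda$. Letting $\zeta\downarrow0$ proves $\Phi_I\le\Phi_C$.

An even convex function is smallest at the origin. Hence $\Phi_C(1,0)=-u_C(1,0)$, and likewise for $I$. We conclude that
$$u_C(1,0)\le u_I(1,0).\tag{15}$$

### C. Removing the smoothing

As $a\downarrow0$, the function $\phi$ decreases to $\sum_j\ell_{K_j}(p_j)$, since $\mathrm E\,\ell_{K_j}(p_j+ag)$ is convex and even in $a$. The initial values $u_I(0,\cdot)$ and $u_C(0,\cdot)$ therefore increase, and they are uniformly bounded below.

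By (9), the limit of $u_I(0,x)$ is $\frac12\sum_j\operatorname{dist}^2(x_j,K_j)$. For the shared noise, $C^{1/2}G$ has the law of $(g,\dots,g)$. At this point the limit of $u_C(0,\cdot)$ is
$$\sup_q\big[\langle q,g\rangle-\tfrac12|q|^2-\ell(q)\big],\qquad\ell(q)=\inf_{p_1+\dots+p_s=q}\sum_j\ell_{K_j}(p_j).$$
The function $\ell$ is finite and convex, and its conjugate is the convex indicator of $\bigcap_jK_j$. Thus $\ell=\ell_{\bigcap_jK_j}$, and the limit equals $\frac12\operatorname{dist}^2(g,\bigcap_jK_j)$.

Pass to the limit in (15), by bounded convergence if $\beta>0$ and by monotone convergence if $\beta<0$. The result is (4). ∎

## Appendix B: Proof of Theorem 10

Define the minimax gain
$$U(K)=d-\inf_{\hat\theta}\sup_{\theta\in K}\mathrm E|\hat\theta(\theta+g)-\theta|^2.$$
It decreases as $K$ grows, and $\mathfrak M_m(\mathcal P)=\frac{\sigma^2}m[d-U(\sqrt m\,\mathcal P/\sigma)]$. For sets as in Theorem 5, we first show that
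$$U\Big(r\bigcap_jK_j\Big)\le\frac{1100}{r^2}\sum_jU(K_j),\qquad0<r\le1.\tag{16}$$

### A. Classical facts

Write $\mathcal I(p)=\int|\nabla\log p|^2p$. Call a density *regular* if it is the square of a smooth compactly supported function. Let $B$ be a Brownian motion in $\mathbb R^d$.

1. *Minimax theorem and Brown's identity* [20]. The gain $U(K)$ is the infimum of $\mathcal I(p)$ over the densities $p$ of $\theta+g$, where $\theta$ has a finitely supported prior on $K$. The posterior mean is $x+\nabla\log p(x)$.

2. *Feynman–Kac formula* [21]. Let $F\ge0$ be continuous and tend to infinity, and let $a,c>0$. Then
$$\mathcal E(a,c):=\inf_{p\text{ regular}}\Big[\frac a8\mathcal I(p)+c\int Fp\Big]=-\lim_{T\to\infty}\frac1T\log\mathrm E\,e^{-c\int_0^TF(\sqrt aB_t)dt}.$$

3. *Cameron–Martin inequality.* For an even functional $\Theta\ge0$ and a deterministic finite-energy path $H$ with $H_0=0$,
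$$\mathrm E\,\Theta(B+H)\ge e^{-\frac12\int|\dot H|^2}\,\mathrm E\,\Theta(B).$$

We also use a form of the van Trees argument [22].

**Lemma 14.** For a compact convex set $K$ and a regular density $p$,
$$U(K)\le\mathcal I(p)+\Big(\mathcal I(p)\int\operatorname{dist}^2(z,K)\,p(z)\,dz\Big)^{1/2}.$$

*Proof.* Draw $z\sim p$ and let $\theta$ be its projection onto $K$. The Jacobian $J$ of the projection is symmetric and satisfies $0\preceq J\preceq I$ almost everywhere. It suffices to consider estimators with values in $K$.

The joint density of $z$ and the observation $\theta+g$ has score $\eta=\nabla\log p(z)+Jg$ in $z$. Integration by parts gives $\mathrm E\langle\hat\theta-\theta,\eta\rangle=\mathrm E\operatorname{tr}J$. Also $\mathrm E|\eta|^2\le\mathcal I(p)+\mathrm E\operatorname{tr}J$. Expanding $\mathrm E|\hat\theta-\theta-\eta|^2\ge0$ yields
$$\mathrm E|\hat\theta-\theta|^2\ge\mathrm E\operatorname{tr}J-\mathcal I(p).$$
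Finally, $d-\mathrm E\operatorname{tr}J=-\mathrm E\langle z-\theta,\nabla\log p(z)\rangle$. Apply the Cauchy–Schwarz inequality. ∎

### B. Proof of inequality (16)

The path functional below is a discrete relative of the taut string energy of [23]. The absorption argument in Step 3 is modeled on the small ball method of Kuelbs and Li [24].

**Step 1: A path in each set.** Choose a finitely supported prior on each $K_j$, with observation density $p_j$. Put
$$b_j=\nabla\log p_j,\qquad k_j=\mathcal I(p_j),\qquad k=\sum_jk_j.$$
Intersect all the sets with a centered ball containing the supports. This can only increase the left side of (16). Keep the notation $K_j$, and let $K=\bigcap_jK_j$.

The posterior mean $x+b_j(x)$ lies in $K_j$, so $\operatorname{dist}(x,K_j)\le|b_j(x)|$. The function $\theta\mapsto\mathrm E\operatorname{dist}^2(\theta+g,K_j)$ is even and convex, so $V_0(K_j)\le k_j$. By Theorem 5,
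$$V_0(K)\le k.\tag{17}$$

For $N\ge1$, define the origin-symmetric closed convex set
$$\mathcal K_j=\{z\in(\mathbb R^d)^N:\ 2(z_1+\dots+z_i)\in K_j\text{ for all }i\le N\}.$$
The field $b_j$ is globally Lipschitz. The diffusion $dX_t=dB_t+\frac12b_j(X_t)dt$, started from $X_0\sim p_j$, is stationary. Put $y_0=0$ and, for $i\ge1$,
$$y_i=X_{4i}+b_j(X_{4i})\in K_j,\qquad g_i=\tfrac12(B_{4i}-B_{4i-4}).$$
The $g_i$ are independent standard Gaussian vectors. For $i\ge2$,
$$y_i-y_{i-1}-2g_i=\tfrac12\int_{4i-4}^{4i}b_j(X_t)dt+b_j(X_{4i})-b_j(X_{4i-4}),$$
which has $L^2$ norm at most $4\sqrt{k_j}$. The vector with entries $(y_i-y_{i-1})/2$ lies in $\mathcal K_j$. With $T=4N$, it follows that $V_0(\mathcal K_j)\le Tk_j+O(1)$ as $N\to\infty$.

**Step 2: A path in the intersection.** Theorem 5 in dimension $Nd$ gives $V_0(\bigcap_j\mathcal K_j)\le Tk+O(1)$.

Let $z$ be the projection of $(g_1,\dots,g_N)$ onto this intersection. Let $Y$ and $H$ be the piecewise linear paths starting at zero whose values at time $4i$ are $2\sum_{l\le i}z_l$ and $2\sum_{l\le i}(g_l-z_l)$, respectively. Then
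$$B=Y+H+Z,\qquad Y_t\in K,\qquad\mathrm E\int_0^T|\dot H|^2dt\le Tk+O(1).$$
Here $Z$ consists of Brownian bridges of length four, so $Z_t$ is a centered isotropic Gaussian vector with coordinate variance at most one. For $F=\operatorname{dist}^2(\cdot,K)$, convexity and (17) give $\mathrm EF(Z_t)\le k$.

**Step 3: A density near the intersection.** Let $B'$ be an independent Brownian motion, and put $W=(B'+\sqrt8H)/\sqrt{32}$. Then
$$\tfrac14B+\tfrac1{2\sqrt{32}}B'=\tfrac14Y+\tfrac14Z+\tfrac12W.$$
The left side is a Brownian motion with variance parameter $9/128$. By convexity, the value of $F$ along it is at most $\frac14F(Z_t)+\frac12F(W_t)$.

Condition on $B$ and use Fact 3 to remove the shift $\sqrt8H$. This costs a factor $e^{-4\int|\dot H|^2}$. Then apply Jensen's inequality in $B$ and let $T\to\infty$. Fact 2 gives
$$\mathcal E(\tfrac1{16},1)\le\mathcal E(\tfrac9{128},1)\le\tfrac14k+4k+\mathcal E(\tfrac1{32},\tfrac12).$$
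The last term is finite and equals $\frac12\mathcal E(\frac1{16},1)$. Absorbing it and multiplying by 256 gives
$$\inf_{p\text{ regular}}\Big[\mathcal I(p)+128\int Fp\Big]\le1088\,k.$$

Apply Lemma 14 to $rK$ and the density dilated by $r$. Since $\sqrt{xy}\le x/512+128y$, we obtain
$$U(rK)\le\frac{513}{512}\cdot\frac{1088\,k}{r^2}\le\frac{1100\,k}{r^2}.$$
Taking the infimum over the priors proves (16), by Fact 1.

### C. Proof of inequality (8)

Choose units in which $\sigma^2/m_0^*=1$, so that $\epsilon=d$. With $x=m/m_0^*$, the minimax risk on a set $\mathcal P$ is $[d-U(\sqrt x\,\mathcal P)]/x$. It is nonincreasing in $x$, because an estimator can always add noise.

For $x\le1$, the risk on $\mathcal P_j$ is at most $[d-U(\mathcal P_j)]/x$. Hence $U(\mathcal P_j)/d\le S^*(\mathcal P_j)/m_0^*$.

Put $c=1100\sum_jS^*(\mathcal P_j)/m_0^*$. By (16), for $x\le1$ the risk on the intersection is at least
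$$\frac dx\Big(1-\frac cx\Big).$$
If $c=0$, this exceeds $d$ for every $x<1$, so nothing is saved. If $0<c<1/4$, it exceeds $d$ at $x=1-2c$, so the saving is at most $2c\,m_0^*$. If $c\ge1/4$, the saving is at most $m_0^*\le4c\,m_0^*$. This proves (8). ∎
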